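\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\def\bP{\mathbb{P}}\def\bE{\mathbb{E}}\def\bR{\mathbb{R}}\def\bZ{\mathbb{Z}}
\def\bQ{\mathbb{Q}}\def\bH{\mathbb{H}}
\def\cP{\mathcal{P}}\def\cE{\mathcal{E}}\def\cG{\mathcal{G}}\def\cV{\mathcal{V}}
\def\cW{\mathcal{W}}\def\cS{\mathcal{S}}\def\cC{\mathcal{C}}\def\cQ{\mathcal{Q}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ul}{\underline{\lambda}}
\newcommand{\ol}{\overline{\lambda}}

\title{A record criterion for the existence of long-run\\ risk-sensitive values of Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterise the Markov kernels on a general state space for which the long-run risk-sensitive value exists for every initial law and every bounded measurable reward of a transition. No mixing, irreducibility or compactness is assumed. The criterion concerns bounded functions $V$ whose entropic drift is at most one: uniformly in $V$ and in the starting point, the probability that $\lfloor V(x_i)\rfloor$ sets linearly many record lows must decay faster than geometrically. The value is then given by the Donsker--Varadhan formula. For rewards of the current state only, this criterion is sufficient, while an a priori bound for the multiplicative Poisson inequality is necessary and sufficient. Next, we show that the Multiplicative Poisson Equation (MPE) has a bounded solution for a dense set of transition rewards exactly when the record criterion holds, the chain is mixing up to periodicity, and it leaves null sets faster than geometrically. Under these three conditions, control problems with countably many actions, bounded rewards, and bounded log-densities with respect to the kernel have a constant value and nearly optimal stationary policies for every non-zero risk parameter.
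\end{abstract}

\section{Introduction}
This paper asks for which Markov chains the long-run risk-sensitive criterion is well defined. Given a chain $(x_i)$ with kernel $\bP$, an initial law $m$ and a bounded reward $g$, we study the limit
\begin{equation}\label{eq:value}
\lim_{n\to\infty}\frac1n\ln\bE_m\Big[\exp\sum_{i=0}^{n-1}g(x_i,x_{i+1})\Big],
\end{equation}
and we determine the kernels for which it exists for all $m$ and $g$.

In risk-sensitive control, \eqref{eq:value} is usually obtained from a bounded solution to the \emph{Multiplicative Poisson Equation} (MPE), which is found under a small-risk or a strong mixing assumption, see \cite{DMS1999,DMS2007}. The finite chains for which such a solution exists for every reward were identified in \cite{CH2009}. Our starting point is the work of Pitera and Stettner \cite{PS}, who set out to find conditions for the existence and ergodic stability of the value, for rewards of the current state. They found the sharp bound on the reward under which mixing yields a bounded solution. They also gave mixing chains on which a bounded solution fails to exist, and suggested that the obstruction is some form of geometric propagation. A bounded solution, however, is only a sufficient condition for \eqref{eq:value}. Its failure leaves open whether the criterion breaks down or only the method.

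In the theory of large deviations, \eqref{eq:value} is the scaled cumulant generating function. Lower bounds hold for all irreducible chains \cite{dAN,LW}, and regeneration gives matching upper bounds for suitable initial and terminal conditions \cite{NN}. Upper bounds for broad classes of initial laws and all bounded rewards usually rest on assumptions of compactness type, see \cite{DV,Wu,KM,dA}. Some assumption is needed: counterexamples are given in \cite{BJV}, and even for Doeblin chains the validity of the large deviation principle can depend on the initial law \cite{BD}. The recent paper \cite{Dau} observes that, without exponential tightness, large deviations of additive functionals appear to depend on fine details of the chain. We are not aware of a published condition on a general kernel that is both necessary and sufficient for \eqref{eq:value}.

Our main result, Theorem~\ref{th:record}, gives such a condition. Consider bounded functions $V$ with $\ln\bE_x[e^{V(x_1)}]\le V(x)+1$, and count the record lows of $\lfloor V(x_i)\rfloor$ up to time $n$. \emph{The limit \eqref{eq:value} exists for all initial laws and all bounded measurable $g$ if and only if, for each $\epsilon>0$, the probability of at least $\epsilon n$ records decays faster than geometrically, uniformly in $V$ and in the starting point.} In that case the limit is given by the Donsker--Varadhan formula, and it also exists for all bounded rewards with finite memory. Thus the harmful form of geometric propagation is the gradual descent of a slope which the chain cannot quickly climb. Staying far away with geometric probability is harmless in itself, and so is travelling far when long jumps are cheap. For instance, the criterion holds for random walks on $\bZ$ with two-sided power-law steps, and fails for non-trivial walks with exponentially small tails.

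We then characterise \emph{ergodic stability}, that is, convergence to a constant uniformly in the starting point. By Theorem~\ref{th:stable}, it holds for all bounded $g$ if and only if the MPE has a bounded solution for a dense set of $g$. This in turn is equivalent to the record criterion together with two conditions of the kind used in \cite{PS}: mixing up to periodicity, and faster than geometric escape from null sets. In particular, mixing is a conclusion here rather than a hypothesis. Theorem~\ref{th:control} carries the characterisation over to controlled chains with countably many actions whose transition laws are uniformly comparable with $\bP$, with no restriction on the size of the risk.

The necessity statements use measurable rewards and arbitrary initial laws. We make no necessity claim for continuous rewards on non-discrete spaces, or for a single starting point. Also, the record criterion is exact for rewards of a transition. For rewards of the current state it is sufficient but not necessary (Example~\ref{ex:srw}), and the exact condition is the a priori bound of Theorem~\ref{th:ubp}. That theorem is our main tool. It can be seen as a multiplicative counterpart of the results of Lotz \cite{Lotz}, by which strong convergence of ergodic averages on $L^\infty$ is automatically uniform, although the proof is different.

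Section~\ref{S:prelim} fixes the notation and lists the conditions. Section~\ref{S:ubp} proves the uniform boundedness principle, and Section~\ref{S:record} derives the record criterion from it. Section~\ref{S:stable} deals with ergodic stability and the MPE, and Section~\ref{S:control} with control. Section~\ref{S:examples} tests the criterion on examples, including the four negative examples of \cite{PS}.

\section{Preliminaries}\label{S:prelim}
Let $(E,\cE)$ be a measurable space with countably generated $\sigma$-field, let $\cP(E)$ be the set of probability measures on it, and let $\bP$ be an arbitrary transition kernel. We write $\|\cdot\|$ for the supremum norm and $\|m-m'\|_{\rm var}=\sup_B|m(B)-m'(B)|$. Let $\cG_2$ be the space of bounded measurable functions on $E\times E$, called \emph{transition rewards}. Let $\cG_1\subset\cG_2$ consist of those which depend on the first variable only, called \emph{state rewards}. The symbol $\cG$ stands for either space. For $g\in\cG_2$ put
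\[
Q_gf(x):=\int_Ee^{g(x,y)}f(y)\,\bP(x,dy),\qquad T_gw:=\ln Q_ge^w .
\]
A \emph{bounded MPE solution} for $g$ is a pair $(w,\lambda)\in\cG_1\times\bR$ with $T_gw=w+\lambda$. For $m\in\cP(E)$ we set
\[
S_ng:=\sum_{i=0}^{n-1}g(x_i,x_{i+1}),\qquad J_n(m,g):=\frac1n\ln\bE_m[e^{S_ng}]=\frac1n\ln m(Q_g^n1).
\]

Let $\psi_m:=\sum_{k\ge0}2^{-k-1}m\bP^k$, and let $\bH[\cdot\|\cdot]$ denote relative entropy. We write $\cC$ for the set of $q\in\cP(E\times E)$ whose marginals are both equal to some $\bar q$ and for which $H(q):=\bH[q\|\bar q\otimes\bP]<\infty$. The \emph{Donsker--Varadhan value} is
\[
D(m,g):=\sup\{q(g)-H(q):\ q\in\cC,\ \bar q\ll\psi_m\}.
\]

We now list four conditions; none of them is a standing assumption. Let
\[
\cV:=\{V\in\cG_1:\ \ln\bP e^V\le V+1\},\qquad
R_n(V):=\#\Big\{1\le i\le n:\ \lfloor V(x_i)\rfloor<\min_{j<i}\lfloor V(x_j)\rfloor\Big\}.
\]
The kernel satisfies the \emph{record condition} if
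\begin{equation}\tag{C.1}\label{C1}
\lim_{n\to\infty}\frac1n\ln\,\sup_{V\in\cV}\,\sup_{x\in E}\,\bP_x[R_n(V)\ge\epsilon n]=-\infty\qquad\text{for every }\epsilon>0.
\end{equation}
The constant $1$ in the definition of $\cV$ is a normalisation. Indeed, for $V\in\cG_1$ Jensen's inequality gives
\begin{equation}\label{eq:scale}
\ln\bP e^V\le V+M,\quad L\ge\max\{M,1\}\quad\Longrightarrow\quad V/L\in\cV .
\end{equation}

Let $\cW:=\{e^w:w\in\cG_1\}$. We call $v\in\cW$ a \emph{supersolution} for $g$ if $Q_gv\le v$. Let $\cS_M$ be the set of $g\in\cG$ with $\|g\|\le M$ that have a supersolution. The kernel satisfies the \emph{a priori bound} for $\cG$ if
\begin{equation}\tag{C.2}\label{C2}
K(M,\epsilon):=\sup_{g\in\cS_M}\,\sup_{n\ge0}\,e^{-\epsilon n}\|Q_g^n1\|<\infty\qquad\text{for all }M,\epsilon>0.
\end{equation}
For a single $g\in\cS_M$ we always have $Q_g^n1\le\sup v/\inf v$; the content of \eqref{C2} is that its constant does not depend on $v$. Taking $w=\ln\sum_ne^{-\epsilon n}Q_g^n1$ gives an equivalent form: for $g\in\cS_M$, the inequality $T_gw\le w+\epsilon$ has a solution whose norm is bounded in terms of $M$ and $\epsilon$ alone.

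Let $\bar\bP:=\frac12(I+\bP)$. The kernel is \emph{mixing up to periodicity} if
\begin{equation}\tag{C.3}\label{C3}
\sup_{x,x'\in E}\|\bar\bP^k(x,\cdot)-\bar\bP^k(x',\cdot)\|_{\rm var}<1\qquad\text{for some }k.
\end{equation}
In that case $\bP$ has a unique invariant law $\nu$, and $\bar\bP^n(x,\cdot)\to\nu$ in total variation, geometrically and uniformly in $x$. By \cite[Theorem 16.0.2]{MT}, condition \eqref{C3} is equivalent to the existence of $k$, $d>0$ and $\eta\in\cP(E)$ with
\begin{equation}\label{eq:minor}
\bar\bP^k(x,\cdot)\ge d\,\eta,\qquad x\in E.
\end{equation}
Each of the mixing assumptions of \cite{PS} implies it. Given \eqref{C3}, the \emph{escape condition} is
\begin{equation}\tag{C.4}\label{C4}
\lim_{n\to\infty}\frac1n\ln\sup_{x\in E}\bP_x[x_0,\dots,x_{n-1}\in N]=-\infty\qquad\text{whenever }\nu(N)=0.
\end{equation}
This is the condition of \cite[Proposition 5.2]{PS}, imposed on all null sets. It is void for irreducible denumerable chains.

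\section{Uniform boundedness principle for the long-run value}\label{S:ubp}
In this section we show that the mere existence of all the limits forces an estimate which is uniform in the reward.

\begin{theorem}\label{th:ubp}
Let $\cG=\cG_1$ or $\cG=\cG_2$. The limit $\lim_nJ_n(m,g)$ exists for all $m\in\cP(E)$ and $g\in\cG$ if and only if \eqref{C2} holds for $\cG$. In that case it equals $D(m,g)$.
\end{theorem}

Sufficiency needs two lemmas. The first extends \eqref{C2} to unbounded supersolutions.

\begin{lemma}\label{lm:trunc}
Assume \eqref{C2} for $\cG$. Let $g\in\cG$ with $\|g\|\le M$, and let $v\colon E\to[1,\infty]$ be measurable with $Q_gv\le v$. Then $Q_g^n1\le K(M,\epsilon)e^{\epsilon n}$ on $\{v<\infty\}$.
\end{lemma}
\begin{proof}
The reward $g^N(x,y):=g(x,y)\1_{\{v(x)\le N\}}$ has the supersolution $v\wedge N$, so it belongs to $\cS_M$. The set $\{v<\infty\}$ is absorbing, since $\bP v\le e^Mv$. Hence, for $x$ in this set, $S_ng^N\to S_ng$ $\bP_x$-a.s.\ as $N\to\infty$, and dominated convergence applies.
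\end{proof}

The second lemma adapts the change of measure and duality arguments of \cite{DV}. We give the proof because the chain may be reducible.

\begin{lemma}\label{lm:dv}
Fix $m\in\cP(E)$ and put $\bar J(g):=\limsup_nJ_n(m,g)$.
\begin{enumerate}
\item We have $\liminf_nJ_n(m,g)\ge D(m,g)$ for all $g\in\cG_2$.
\item If $\bar J(g_k)\to\bar J(g)$ whenever $g_k\uparrow g$ pointwise in $\cG$, then $\bar J\le D(m,\cdot)$ on $\cG$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1.) Let $q\in\cC$ with $\bar q\ll\psi_m$, and put $c:=q(g)-H(q)$. Choose a version $r$ of $dq/d(\bar q\otimes\bP)$ such that $r(x,y)\bP(x,dy)$ is a Markov kernel. Let $\bQ$ be the law of the stationary chain with this kernel and initial law $\bar q$. By Birkhoff's theorem, $\frac1nS_n(g-\ln r)$ converges $\bQ$-a.s.\ to a variable $Y$ with mean $c$, so $\bQ[Y\ge c]>0$. As $\bar q\ll\psi_m$, the space is covered, up to a $\bar q$-null set, by countably many sets $B$ on which $\bar q\le C\,m\bP^k$ for some $C$ and $k$. Pick one with $\bQ[Y\ge c,\,x_0\in B]>0$. The claim follows from
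\[
\bE_m[e^{S_{n+k}g}]\ge C^{-1}e^{-k\|g\|}\,\bE_{\bQ}\big[\1_B(x_0)e^{S_n(g-\ln r)}\big].
\]

(2.) Let $\Gamma:=\psi_m$ if $\cG=\cG_1$, and $\Gamma:=\psi_m\otimes\bP$ if $\cG=\cG_2$. The functional $\bar J$ is well defined on $L^\infty(\Gamma)$. It is convex and monotone, commutes with the addition of constants, and is continuous along increasing sequences. By \cite[Theorem 4.33]{FS}, every such functional satisfies
\[
\bar J(g)=\sup_{p\ll\Gamma}\,[p(g)-\bar J^*(p)],\qquad \bar J^*(p):=\sup_{f\in\cG}\,[p(f)-\bar J(f)],
\]
where $p$ runs over probability measures. Fix $p\ll\Gamma$ with $\bar J^*(p)<\infty$.

Suppose that $\cG=\cG_2$, and let $p_1,p_2$ be the marginals of $p$. For $f\in\cG_2$ and $w\in\cG_1$, the functional $\bar J$ vanishes at the reward $f(x,y)-T_f0(x)+w(x)-w(y)$. By Jensen's inequality,
\[
\bar J^*(p)\ge p(f)-\ln(p_1\otimes\bP)(e^f)+p_1(w)-p_2(w).
\]
Optimising over $w$ and $f$ gives $p\in\cC$ and $H(p)\le\bar J^*(p)$, as required.

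Suppose that $\cG=\cG_1$. Now $\bar J$ vanishes at $w-\ln\bP e^w$, so $I:=\sup_wp(w-\ln\bP e^w)\le\bar J^*(p)$. Taking for $w$ multiples of indicators shows that $p\ll p\bP$. Identify measures with their densities, and for $\beta\in L^1(p\bP)$ let $\Phi(\beta)$ be the infimum of $\bH[q\|p\otimes\bP]$ over probability measures $q$ with marginals $p$ and $\beta$. Level sets of the entropy are weakly compact in $L^1(p\otimes\bP)$. Hence $\Phi$ is convex and lower semicontinuous, and the infimum is attained when finite. The conjugate of $\Phi$ is $w\mapsto p(\ln\bP e^w)$, so $\Phi(p)=I$ by the Fenchel--Moreau theorem. Thus some $q\in\cC$ has $\bar q=p$ and $H(q)\le\bar J^*(p)$.
\end{proof}

Necessity is proved by a gliding hump construction. Given $v\in\cW$, numbers $a\le b$ and $\ell>0$, we define the \emph{window} and its enlargement by
\[
W:=\{a\le\ln v\le b\},\qquad W^\ell:=\{a-\ell\le\ln v\le b+\ell\}.
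\]
The next lemma shows that a failure of \eqref{C2} can be localised in a window that a prescribed measure hardly charges.

\begin{lemma}\label{lm:local}
Suppose that $K(M,4\epsilon)=\infty$. Let $\sigma\in\cP(E)$, $\delta,\ell>0$ and $K>1$. Then there are $g\in\cS_M$, a window $W$ of a supersolution for $g$, a point $y$ and an integer $n$ such that
\[
\sigma(W^\ell)\le\delta\qquad\text{and}\qquad(\1_WQ_g)^n1(y)>Ke^{2\epsilon n}.
\]
\end{lemma}
\begin{proof}
Assume that this fails for some $\sigma,\delta,\ell,K$. Take any $g\in\cS_M$ with supersolution $v$. Using quantiles of $\ln v$, choose $\inf\ln v=t_1<\dots<t_r=\sup\ln v$ with $r\le2+1/\delta$ and $\sigma(t_j<\ln v<t_{j+1})\le\delta$. For $j<r$ put
\[
W_j:=\{t_j+2\ell\le\ln v\le t_{j+1}-2\ell\},\qquad h_j:=\sum_{n\ge0}e^{-3\epsilon n}(\1_{W_j}Q_g)^n1 .
\]
The set $W_j$ may be empty. By our assumption $1\le h_j\le B:=K/(1-e^{-\epsilon})$, and clearly $Q_gh_j\le e^{3\epsilon}h_j$ on $W_j$. Define
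\[
f_j:=\min\{e^{-t_j-2\ell}v,\,h_j\}\quad(j<r),\qquad f_r:=e^{-t_r-2\ell}v,\qquad f_{r+1}:=0 .
\]
With $A:=Be^{M+4\ell}$ we claim that
\begin{equation}\label{eq:chain}
Q_gf_j\le e^{3\epsilon}f_j+Af_{j+1},\qquad j=1,\dots,r.
\end{equation}
This is clear for $j=r$, so let $j<r$. Where $\ln v<t_j+2\ell$, the first term attains the minimum, and so $Q_gf_j\le f_j$. On $W_j$ both terms satisfy $Q_gf\le e^{3\epsilon}f$, hence so does their minimum. At all other points $\ln v>t_{j+1}-2\ell$, so $f_{j+1}\ge e^{-4\ell}$ and $Q_gf_j\le e^MB\le Af_{j+1}$.

Since $f_1\ge e^{-2\ell}$ and $f_j\le B$, iteration of \eqref{eq:chain} gives
\[
e^{-2\ell}Q_g^n1\le\sum_{i=0}^{r-1}\binom niA^ie^{3\epsilon(n-i)}f_{1+i}\le B(1+nA)^{2+1/\delta}e^{3\epsilon n}.
\]
The right-hand side does not depend on $g$, which contradicts $K(M,4\epsilon)=\infty$.
\end{proof}

Next we show that a window can be inserted into a given reward at almost no cost in the growth rate. It is essential that the margin $\ell$ does not depend on what is inserted.

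\begin{lemma}\label{lm:insert}
Let $g\in\cG$ with $\|g\|\le M$, let $\rho'>\rho\ge1$, and let $u\in\cW$ satisfy $\bP u\le e^Mu$ and $Q_gu\le\rho u$. There is $\ell>0$ with the following property. For every $g'\in\cS_M$ and every window $W$ of a supersolution $v$ for $g'$, the reward
\[
\tilde g(x,\cdot):=\begin{cases}g'(x,\cdot),&x\in W,\\-M,&x\in W^\ell\setminus W,\\ g(x,\cdot),&x\notin W^\ell\end{cases}
\]
admits $\tilde u\in\cW$ with $\bP\tilde u\le e^M\tilde u$ and $Q_{\tilde g}\tilde u\le\rho'\tilde u$.
\end{lemma}
\begin{proof}
Normalise $u$ so that $1\le u\le B$. Choose $s>0$ with $1+e^MB/s\le\rho'$, and then $\ell>\ln B$ with $\rho+se^{2M-\ell}\le\rho'$. Multiplying $v$ by a constant, we may assume that $W=\{s\le v\le c\}$ for some $c\ge s$. Put
\[
\tilde u:=u+\min\{v,cu\}.
\]
Since $\bP v\le e^MQ_{g'}v\le e^Mv$, we have $\bP\tilde u\le e^M\tilde u$. This also gives the second inequality on $W^\ell\setminus W$. On $W$ we have $\tilde u=u+v\ge s$, so $Q_{g'}\tilde u\le e^MB+v\le\rho'\tilde u$. Where $v<se^{-\ell}$, we have $Q_g\tilde u\le\rho u+e^{2M}v\le\rho'\tilde u$. Finally, where $v>ce^\ell$, we have $\tilde u=(1+c)u$. As $\tilde u\le(1+c)u$ everywhere, $Q_g\tilde u\le\rho\tilde u$ at such points.
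\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ubp}]
($\Leftarrow$) Fix $m$. By Lemma~\ref{lm:dv} it suffices to check continuity along increasing sequences. After subtracting a constant, we must show that $\bar J(g)\le0$ if $g_k\uparrow g$ and $\bar J(g_k)<0$ for all $k$. Let $M$ bound all $\|g_k\|$. The function $v_k:=\sum_{n\ge0}Q_{g_k}^n1$ satisfies $v_k\ge1$, $Q_{g_k}v_k\le v_k$ and $m(v_k)<\infty$. Lemma~\ref{lm:trunc} gives $m(Q_{g_k}^n1)\le K(M,\epsilon)e^{\epsilon n}$. Letting $k\to\infty$, we get $\bar J(g)\le\epsilon$ for every $\epsilon>0$.

($\Rightarrow$) Suppose that $K(M,4\epsilon)=\infty$ for some $M,\epsilon>0$. Fix $1=\rho_0<\rho_1<\dots<e^{\epsilon/2}$. Start from $g_0=0$, $u_0=1$, $\delta_0=1$ and any $m_0\in\cP(E)$. For $k\ge1$ we construct $m_k\in\cP(E)$, $g_k\in\cG$, $u_k\in\cW$, integers $n_k,N_k\ge k$ and $\delta_k>0$ with the following two properties. First,
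\[
\|g_k\|\le M,\qquad\bP u_k\le e^Mu_k,\qquad Q_{g_k}u_k\le\rho_ku_k.
\]
Second,
\begin{equation}\label{eq:hump}
J_{n_k}(m,g)>2\epsilon\qquad\text{and}\qquad J_{N_k}(m,g)<\epsilon
\end{equation}
whenever $\|g\|\le M$, $\|m-m_k\|_{\rm var}\le\delta_k$, and $g(x,\cdot)=g_k(x,\cdot)$ for $x$ outside a set of $\psi_{m_k}$-measure at most $\delta_k$.

At step $k$, take $\ell$ from Lemma~\ref{lm:insert} applied to $g_{k-1},u_{k-1},\rho_{k-1},\rho_k$. Put $p_k:=2^{-k}\min_{i<k}\delta_i$, and apply Lemma~\ref{lm:local} with
\[
\sigma=\frac1k\sum_{i<k}\psi_{m_i},\qquad\delta=\frac{p_k}k,\qquad K=\frac{e^{Mk}}{p_k}.
\]
We obtain $g'$, $W$, $y$ and $n_k$, where $n_k\ge k$ because $e^{Mn_k}>K$. Let $g_k:=\tilde g$ and $u_k:=\tilde u$ be given by Lemma~\ref{lm:insert}. Put $Z_k:=W^\ell$, and let $m_k$ be the mixture of $m_{k-1}$ and the point mass at $y$, with weights $1-p_k$ and $p_k$. Then
\[
m_k(Q_{g_k}^{n_k}1)\ge p_k(\1_WQ_{g'})^{n_k}1(y)>e^{2\epsilon n_k}.
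\]
Since $Q_{g_k}u_k\le e^{\epsilon/2}u_k$, there is $N_k\ge k$ with $J_{N_k}(m_k,g_k)<\epsilon$. For $(m,g)$ as described after \eqref{eq:hump},
\[
|m(Q_g^n1)-m_k(Q_{g_k}^n1)|\le e^{Mn}(1+2^n)\delta_k .
\]
Hence \eqref{eq:hump} holds once $\delta_k$ is small enough, and the step is complete.

The laws $m_k$ converge in total variation to some $m$, with $\|m-m_k\|_{\rm var}\le\sum_{j>k}p_j\le\delta_k$. The reward $g:=\limsup_kg_k\in\cG$ agrees with $g_k$ for $x\notin\bigcup_{j>k}Z_j$, and $\psi_{m_k}(Z_j)\le p_j$ for $j>k$. So $(m,g)$ satisfies \eqref{eq:hump} for every $k$, and $J_n(m,g)$ does not converge.
\end{proof}

\section{Record lows and existence of the value for every reward}\label{S:record}
We can now state the main result, which replaces \eqref{C2} by a condition in which no reward appears.

\begin{theorem}\label{th:record}
For an arbitrary kernel $\bP$ the following are equivalent.
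\begin{enumerate}
\item The limit $\lim_nJ_n(m,g)$ exists for all $m\in\cP(E)$ and all transition rewards $g\in\cG_2$.
\item For every Markov kernel of the form $e^{f(x,y)}\bP(x,dy)$ with $f\in\cG_2$, the corresponding limit exists for all initial laws and all state rewards.
\item The record condition \eqref{C1} holds.
\end{enumerate}
In that case the limit in 1.\ equals $D(m,g)$.
\end{theorem}

The link between rewards and records is the \emph{gradual descent}
\[
\Delta_n(V):=\sum_{i=0}^{n-1}\min\{V(x_i)-V(x_{i+1}),\,1\}.
\]
We allow time-dependent rewards in the first lemma for use in Section~\ref{S:control}.

\begin{lemma}\label{lm:upper}
Let $g_0,g_1,\ldots\in\cG_2$ satisfy $\|g_i\|\le M$ and have a common supersolution $v$. Let $L,\delta>0$ and $V:=L^{-1}\ln v$. Then
\begin{equation}\label{eq:upper}
\bE_x\Big[\exp\sum_{i<n}g_i(x_i,x_{i+1})\Big]\le e^{L(1+2\delta n)}(1+e^{M-L})^n+e^{Mn}\,\bP_x[R_n(V)\ge\delta n].
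\end{equation}
Under \eqref{C1}, for every $\epsilon>0$ the left-hand side is at most $Ke^{\epsilon n}$, where $K$ depends only on $\bP$, $M$ and $\epsilon$.
\end{lemma}
\begin{proof}
Put $Y_i:=V(x_i)-\min_{j\le i}\lfloor V(x_j)\rfloor\ge0$. If $i+1$ is not a record time, then $V(x_i)-V(x_{i+1})=Y_i-Y_{i+1}$. If it is, then $Y_{i+1}<1$, and so $1\le Y_i-Y_{i+1}+2$. Summing and using $Y_0<1$, we get $\Delta_n(V)\le1+2R_n(V)$. Moreover,
\[
e^{g_i(x,y)-L\min\{V(x)-V(y),1\}}\le e^{g_i(x,y)}\frac{v(y)}{v(x)}+e^{M-L},
\]
and the right-hand side has $\bP(x,dy)$-integral at most $1+e^{M-L}$. Hence
\[
\bE_x\Big[\exp\Big(\sum_{i<n}g_i(x_i,x_{i+1})-L\Delta_n(V)\Big)\Big]\le(1+e^{M-L})^n .
\]
Splitting according to whether $R_n(V)<\delta n$ gives \eqref{eq:upper}. For the last claim take $L\ge\max\{M,1\}$ with $e^{M-L}\le\epsilon/2$, and $\delta=\epsilon/(4L)$. Then $V\in\cV$ by \eqref{eq:scale}, so \eqref{C1} bounds the last term in \eqref{eq:upper} uniformly.
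\end{proof}

For the converse, we reward the descent itself. If this reward had a positive growth rate, interpolation would give a supersolution with a strictly smaller rate.

\begin{lemma}\label{lm:descent}
Assume \eqref{C2} for $\cG_2$, let $\theta>1$, and put $a_n:=\sup_{V\in\cV}\sup_x\bE_x[e^{\theta\Delta_n(V)}]$. Then $a_n^{1/n}\to1$.
\end{lemma}
\begin{proof}
The sequence $(a_n)$ is submultiplicative and $1\le a_n\le e^{\theta n}$, so $r:=\lim a_n^{1/n}\ge1$ exists. Suppose that $r>1$, and choose $s>r$ with $s^{1-1/\theta}<r$. Put $B:=\sum_{n\ge0}s^{-n}a_n$, and choose $\kappa>0$ with
\[
r':=s^{1-1/\theta}+\kappa eB<r.
\]
For $V\in\cV$ let $f(x,y):=\theta\min\{V(x)-V(y),1\}$ and $h:=\sum_{n\ge0}s^{-n}Q_f^n1$. Then $1\le h\le B$, $Q_fh\le sh$ and $Q_fe^{\theta V}\le e^{\theta V}$. By H\"older's inequality, $u:=e^Vh^{1-1/\theta}\in\cW$ satisfies
\[
Q_fu\le(Q_fe^{\theta V})^{1/\theta}(Q_fh)^{1-1/\theta}\le s^{1-1/\theta}u .
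\]
Also $\bP u\le B\,\bP e^V\le eBu$. Therefore $u$ is a supersolution for $g:=\ln(e^f+\kappa)-\ln r'$. Since $f\le\theta$, we have $\|g\|\le M$ with $M$ independent of $V$. By \eqref{C2},
\[
Q_f^n1\le(r')^nQ_g^n1\le K(M,\epsilon)(r'e^\epsilon)^n
\]
for all $V\in\cV$ and $\epsilon>0$. This gives $r\le r'$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:record}]
Statements 1.\ and 2.\ are equivalent, because $e^{g(x,y)-T_g0(x)}\bP(x,dy)$ is a Markov kernel and $T_g0$ is a state reward. By Theorem~\ref{th:ubp} and Lemma~\ref{lm:upper}, it remains to derive \eqref{C1} from \eqref{C2} for $\cG_2$. Many records need not make $\Delta_n$ large, since the path may climb and then fall in one step. We remove such falls by a pigeonhole argument over scales.

Fix $\epsilon\in(0,1)$ and $A\ge1$. For $V\in\cV$ put $U:=\lfloor V\rfloor$ and $d_i:=U(x_i)-U(x_{i+1})$. We have $\ln\bP e^U\le U+2$, so the conditional mean of $e^{d_i^-}$ given $x_0,\dots,x_i$ is at most $1+e^2\le e^3$. Thus
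\begin{equation}\label{eq:ups}
\bP_x\Big[\sum_{i<n}d_i^->An\Big]\le e^{(3-A)n}.
\end{equation}
For $L\ge2$ we have $U/L\in\cV$. By Lemma~\ref{lm:descent} with $\theta=2AL/\epsilon$, there is $B(L)\ge1$ such that $a_n\le B(L)e^n$ for all $n$. Hence, if $I\subset\{0,\dots,n-1\}$ is a union of at most $k$ intervals, the Markov property and Chebyshev's inequality give
\begin{equation}\label{eq:intervals}
\bP_x\Big[\sum_{i\in I}\min\{d_i,L\}\ge\frac{\epsilon n}2\Big]\le B(L)^ke^{(1-A)n}.
\end{equation}
Let $r:=\lceil4(A+1)/\epsilon\rceil$, and choose $2=L_1<\dots<L_{r+1}$ with
\[
L_{j+1}\ge(A+1)\max\{4/\epsilon,\ \ln B(L_j)\}.
\]
None of these constants depends on $V$, $x$ or $n$.

Consider a path with $R_n(V)\ge\epsilon n$ and $\sum_{i<n}d_i^-\le An$. The record times split the steps up to the last record into $R_n(V)$ blocks, each ending with a step that sets a record. For these steps put
\[
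c_i:=\min\Big\{d_i,\ U(x_i)-\min_{j\le i}U(x_j)+1\Big\}.
\]
Thus $c_i=d_i$, except that a step which sets a record is counted only down to one level below the previous minimum. The $c_i$ sum to $1$ over each block, and $c_i^-=d_i^-$. Therefore $\sum c_i^+\le(A+1)n$, and for some $j\le r$,
\[
\sum c_i\,\1_{\{L_j<c_i\le L_{j+1}\}}\le\frac{\epsilon n}4 .
\]
At most $k_j:=(A+1)n/L_{j+1}\le\epsilon n/4$ steps have $c_i>L_{j+1}$. Discard the blocks which contain such a step, and let $I$ be the union of the others. Then $I$ is a union of at most $k_j+1$ intervals, and
\[
\sum_{i\in I}\min\{d_i,L_j\}\ge\sum_{i\in I}\min\{c_i,L_j\}\ge(\epsilon n-k_j)-\frac{\epsilon n}4\ge\frac{\epsilon n}2 .
\]
There are at most $2^n$ possible sets $I$, and $B(L_j)^{k_j}\le e^n$. So \eqref{eq:ups} and \eqref{eq:intervals} yield
\[
\bP_x[R_n(V)\ge\epsilon n]\le\Big(1+\sum_{j\le r}B(L_j)\Big)e^{(3-A)n}.
\]
Since $A$ is arbitrary, \eqref{C1} follows.
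\end{proof}

Passing from state rewards to transition rewards changes the answer, see Example~\ref{ex:srw}. Longer memory does not change it again.

\begin{corollary}\label{cor:memory}
Under \eqref{C1}, the limit of $\frac1n\ln\bE_m[\exp\sum_{i<n}g(x_i,\dots,x_{i+k})]$ exists for every $k$, every bounded measurable $g\colon E^{k+1}\to\bR$ and every $m\in\cP(E)$.
\end{corollary}
\begin{proof}
It suffices to show that the chain of pairs $(x_i,x_{i+1})$ satisfies \eqref{C2} for its transition rewards. It then satisfies \eqref{C1}, and we can iterate. Let $g$ be a transition reward of the pair chain with $\|g\|\le M$ and supersolution $v$. Then $v':=Q_gv\le v$ is also a supersolution. The function $\bar v(y):=\int v(y,z)\bP(y,dz)$ satisfies $|\ln v'(x,y)-\ln\bar v(y)|\le M$, and hence $\bP\bar v\le e^M\bar v$. For $L\ge\max\{M,1\}$, the function $\bar V:=L^{-1}\ln\bar v$ lies in $\cV$ and differs from $V':=L^{-1}\ln v'$ by at most $1$. The number $R_n+1$ counts the distinct values of the running minimum of the integer parts. So $R_n(V')+1\le3(R_n(\bar V)+1)$, where $\bar V$ is evaluated along the second coordinates. Now apply \eqref{eq:upper} to $v'$, with $L$ and $\delta$ chosen as in Lemma~\ref{lm:upper}.
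\end{proof}

\section{Ergodic stability and generic existence of bounded MPE solutions}\label{S:stable}
We call a reward $g$ \emph{ergodically stable} if $\frac1nT_g^n0$ converges uniformly on $E$ to a constant. A bounded MPE solution implies this, see \cite[Proposition 2.1]{PS}. In this section we describe the kernels for which all rewards are stable.

\begin{theorem}\label{th:stable}
Let $\cG=\cG_1$ or $\cG=\cG_2$. For an arbitrary kernel $\bP$ the following are equivalent.
\begin{enumerate}
\item Every $g\in\cG$ is ergodically stable.
\item The rewards which have a bounded MPE solution are dense in $(\cG,\|\cdot\|)$.
\item Conditions \eqref{C3} and \eqref{C4} hold, and \eqref{C2} holds for $\cG$.
\end{enumerate}
In that case the set in 2.\ is also open. For $\cG=\cG_2$, condition \eqref{C2} may be replaced by \eqref{C1}.
\end{theorem}

We prepare the proof with a lemma that also covers Bellman operators. It uses the vanishing discount method, in the spirit of \cite{Jas}, and a standard device for monotone homogeneous maps, see \cite{GG}. Let $(g_a)$ be a countable family in $\cG_2$ with $\|g_a\|\le M$. Let $\cQ f:=\sup_aQ_{g_a}f$ or $\cQ f:=\inf_aQ_{g_a}f$, and put $Tw:=\ln\cQ e^w$. By super- and subadditivity, the limits
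\[
\ul:=\lim_n\frac1n\inf_xT^n0(x),\qquad\ol:=\lim_n\frac1n\sup_xT^n0(x)
\]
exist and lie in $[-M,M]$.

\begin{lemma}\label{lm:discount}
\begin{enumerate}
\item If $\ul=\ol=\lambda$, then $\inf_{w\in\cG_1}\|Tw-w-\lambda\|=0$.
\item Under \eqref{C3}, there is a measurable $v\colon E\to[1,\infty]$, finite $\nu$-a.e., with $\cQ v\le e^{\ul}v$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\beta\in(0,1)$ let $w_\beta\in\cG_1$ be the fixed point of the monotone contraction $w\mapsto T(\beta w)$. Then
\begin{equation}\label{eq:discount}
T(\beta w_\beta)-\beta w_\beta=(1-\beta)w_\beta .
\end{equation}

(1.) Let $\lambda'>\lambda$, and take $n$ with $T^n0\le n\lambda'$. The function $u:=\min_{0\le j<n}(T^j0-j\lambda')$ satisfies $Tu\le u+\lambda'$. With $c:=\|u\|+\lambda'/(1-\beta)$ we get $T(\beta(u+c))\le u+c$, hence $w_\beta\le u+c$. So $(1-\beta)w_\beta\le\lambda'+2(1-\beta)\|u\|$. The symmetric argument gives a lower bound. Thus \eqref{eq:discount} tends to $\lambda$ uniformly as $\beta\uparrow1$.

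(2.) Iterating \eqref{eq:discount} shows that $(1-\beta)\inf w_\beta\le\ul$. Hence $z_\beta:=w_\beta-\inf w_\beta$ satisfies
\[
\cQ e^{\beta z_\beta}\le e^{\ul}e^{z_\beta},\qquad\text{and so}\qquad\bP e^{\beta z_\beta}\le e^{2M}e^{z_\beta}.
\]
Jensen's inequality gives $\beta\bP z_\beta\le z_\beta+2M$, and then $\beta^k\bar\bP^kz_\beta\le z_\beta+2Mk$. Since $\inf z_\beta=0$, \eqref{eq:minor} yields $d\beta^k\eta(z_\beta)\le2Mk$. Along a fixed sequence $\beta\uparrow1$ put
\[
v:=\liminf e^{z_\beta}=\liminf e^{\beta z_\beta}.
\]
By Fatou's lemma, $\eta(\ln v)<\infty$ and $\bP v\le e^{2M}v$. So $\{v<\infty\}$ is non-empty and absorbing, and therefore has full $\nu$-measure. For $x$ in this set,
\[
\cQ v(x)\le\cQ e^{\beta z_\beta}(x)+e^M\bP(v-e^{\beta z_\beta})^+(x).
\]
The last term tends to zero by dominated convergence. Taking the lower limit proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:stable}]
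We use Lemma~\ref{lm:discount} with $T=T_g$. Stability of $g$ means that $\ul=\ol$.

(1.$\Leftrightarrow$2.) The pair $(w,\lambda)$ solves the MPE for the reward $g-(T_gw-w-\lambda)\in\cG$, so 1.\ implies 2.\ by Lemma~\ref{lm:discount}. Conversely, $\ol-\ul$ is Lipschitz in $g$ and vanishes when a bounded solution exists.

(3.$\Rightarrow$1.) Let $\|g\|\le M$, take $v$ from Lemma~\ref{lm:discount}, and let $\tau$ be the entrance time to $\{v<\infty\}$. By \eqref{C4}, $\sup_x\bE_x[e^{2M\tau}]<\infty$. Lemma~\ref{lm:trunc} and the Markov property at $\tau\wedge n$ give
\begin{equation}\label{eq:stop}
\bE_x[e^{S_n(g-\ul)}]\le\bE_x[e^{2M\tau}]\,K(2M,\epsilon)\,e^{\epsilon n},\qquad x\in E.
\end{equation}
Hence $\ol\le\ul+\epsilon$ for every $\epsilon>0$.

(1.$\Rightarrow$3.) Uniform convergence implies that $J_n(m,g)$ tends to a constant $\lambda(g)$ for every $m$. Theorem~\ref{th:ubp} gives \eqref{C2} and $D(m,0)=0$; in particular, there is some $q\in\cC$. Let $\bar q(A)>0$. By Lemma~\ref{lm:dv} with $m=\bar q$, we have $\lambda(\theta\1_A)\ge\theta\bar q(A)-H(q)>0$ for large $\theta$. So for some $n$ and all $x$,
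\[
2\le\bE_x[e^{\theta S_n\1_A}]\le1+e^{\theta n}\sum_{i<n}\bP^i(x,A),
\]
which gives $\inf_x\bar\bP^n(x,A)>0$. In particular $\bar\bP$ is $\bar q$-irreducible. By \cite[Proposition 5.2.4]{MT}, the space $E$ is then a countable union of small sets, that is, sets on which some power of $\bar\bP$ is bounded below by a non-zero measure. Taking for $A$ a small set with $\bar q(A)>0$, we obtain \eqref{eq:minor}, hence \eqref{C3}. If $\nu(N)=0$, then $\lambda(\theta\1_N)=\lim_nJ_n(\nu,\theta\1_N)=0$. Therefore $\sup_x\bP_x[x_0,\dots,x_{n-1}\in N]\le e^{-\theta n+o(n)}$ for every $\theta>0$, which is \eqref{C4}.

To prove openness, let $(w,\lambda)$ solve the MPE for $g$. The Markov kernel
\[
\tilde\bP(x,dy):=e^{g(x,y)+w(y)-w(x)-\lambda}\bP(x,dy)
\]
dominates a positive multiple of $\bP$, so it satisfies \eqref{C3} by \eqref{eq:minor}. The map $(g,w,\lambda)\mapsto T_gw-w-\lambda$ is continuously differentiable, and its derivative in $(w,\lambda)$ at the given solution is $(f,c)\mapsto\tilde\bP f-f-c$. Fix $x^*\in E$. The additive Poisson equation for the uniformly ergodic kernel $\frac12(I+\tilde\bP)$ has a bounded solution, unique up to a constant. So the derivative is an isomorphism from $\{f\in\cG_1:f(x^*)=0\}\times\bR$ onto $\cG_1$, and the implicit function theorem applies. The last assertion follows from Theorems~\ref{th:ubp} and~\ref{th:record}.
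\end{proof}

\section{Controlled chains with an arbitrary risk parameter}\label{S:control}
A \emph{control model over} $\bP$ consists of a countable set of actions $a$, Markov kernels $p(x,a,y)\bP(x,dy)$ with $\ln p$ bounded and measurable, a bounded measurable reward $c(x,a,y)$, and a risk parameter $\gamma\ne0$. For a policy $\pi$, possibly randomised and history dependent, put
\[
J_n^\pi(x):=\frac1{\gamma n}\ln\bE_x^\pi\Big[\exp\Big(\gamma\sum_{i<n}c(x_i,a_i,x_{i+1})\Big)\Big].
\]
Let $g_a:=\gamma c(\cdot,a,\cdot)+\ln p(\cdot,a,\cdot)$. The Bellman operator is $T:=\sup_aT_{g_a}$ for $\gamma>0$ and $T:=\inf_aT_{g_a}$ for $\gamma<0$, and the Bellman equation reads $Tw=w+\lambda$.

\begin{theorem}\label{th:control}
Conditions \eqref{C1}, \eqref{C3} and \eqref{C4} hold if and only if, in every control model over $\bP$, the values $\sup_\pi J_n^\pi$ converge uniformly to a constant $\lambda^*$. In that case, for every such model and every $\epsilon>0$:
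\begin{enumerate}
\item some stationary deterministic policy satisfies $\liminf_n\inf_xJ_n^\pi(x)\ge\lambda^*-\epsilon$;
\item the Bellman equation has a bounded solution after a suitable state reward of norm at most $\epsilon$ is added to $c$.
\end{enumerate}
\end{theorem}
\begin{proof}
Necessity follows from Theorem~\ref{th:stable}, applied to models with one action. Assume the three conditions. As the action set is countable, nearly optimal measurable selectors exist. Backward induction gives $\sup_\pi J_n^\pi=(\gamma n)^{-1}T^n0$, and shows that deterministic Markov policies suffice. So we have to prove that $\ol\le\ul$.

Take $v$ from Lemma~\ref{lm:discount} and fix $\epsilon\in(0,1)$. A deterministic Markov policy produces rewards $g_i(x,y):=g_{a_i(x)}(x,y)$. Call it \emph{admissible} if $Q_{g_i}v\le e^{\ul+\epsilon}v$ for all $i$. If $\gamma>0$, every such policy is admissible. If $\gamma<0$, at least one is. In both cases
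\[
e^{T^n0(x)}\le\sup\bE_x\Big[\exp\sum_{i<n}g_i(x_i,x_{i+1})\Big],
\]
where the supremum is over admissible policies. For an admissible policy, the rewards $(g_i-\ul-\epsilon)\1_{\{v(x)\le N\}}$ have norm at most $2M+1$ and the common supersolution $v\wedge N$. We apply Lemma~\ref{lm:upper} and let $N\to\infty$, as in Lemma~\ref{lm:trunc}. On $\{v<\infty\}$, this bounds the expectation above by $Ke^{(\ul+2\epsilon)n}$, with $K$ independent of the policy. Time shifts of admissible policies are admissible. Hence the stopping argument in \eqref{eq:stop} extends the bound to all of $E$, with a larger constant. Thus $\ol\le\ul+2\epsilon$, and so $\ol=\ul=:\gamma\lambda^*$.

By Lemma~\ref{lm:discount}, there is $w\in\cG_1$ such that $f:=Tw-w-\gamma\lambda^*$ has $\|f\|\le|\gamma|\epsilon/2$. This $w$ solves the Bellman equation for the reward $c-f/\gamma$, which proves 2. Choose a measurable selector $a(\cdot)$ such that $g(x,y):=g_{a(x)}(x,y)$ satisfies $\|T_gw-Tw\|\le|\gamma|\epsilon/2$. By iteration, the corresponding stationary policy has $\|J_n^\pi-\lambda^*\|\le\epsilon+2\|w\|/(|\gamma|n)$, which proves 1.
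\end{proof}

\section{Positive and negative examples}\label{S:examples}
Section 7 of \cite{PS} presents four irreducible mixing chains on which some reward has no bounded MPE solution. The record condition separates them: in the first three the value itself can fail to exist, while in the fourth it cannot.

\begin{example}[Geometric propagation along paths]
The chains in Examples 7.1--7.3 of \cite{PS} violate \eqref{C1}. For each of them, \eqref{eq:value} therefore fails to exist for some initial law and some bounded transition reward.
\end{example}
\begin{proof}
In the first two chains, state $i$ leads only to $1$, $i$ or $i+1$, and $\bP(i,i+1)\ge\frac14$. The function $V(i):=(n-|i-n-1|)^+$ lies in $\cV$, and $\bP_{n+1}[R_n(V)=n]\ge4^{-n}$. In the third, state $1$ enters a path $a_1,\dots,a_{n+1}$ with probability $e^{-2^n}$. The chain advances along this path with probability $\frac12$ per step, and otherwise returns to $1$. Put $V(a_j):=n+1-j$, and $V:=0$ elsewhere. Then $V\in\cV$ and $\bP_{a_1}[R_n(V)=n]\ge2^{-n}$.
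\end{proof}

\begin{example}[Dominated moves with arbitrary holding]\label{ex:hold}
Suppose that $\bP(x,B)\le\1_B(x)+C\eta(B)$ for some $C<\infty$ and $\eta\in\cP(E)$, and all $x$ and $B$. Then \eqref{C1} holds.
\end{example}
\begin{proof}
The law of the first $n$ steps is dominated by a combination, of total mass $(1+C)^n$, of laws under which the path jumps at prescribed times to independent $\eta$-samples and otherwise stays put. Records occur only at jump times. The values of $V$ at $r$ prescribed samples are strictly decreasing with probability at most $1/r!$. So $\bP_x[R_n(V)\ge r]\le2^n(1+C)^n/r!$ for every $V$.
\end{proof}

This covers every Metropolis--Hastings chain whose proposal density with respect to a finite measure is bounded. It also covers Example 7.4 of \cite{PS}, which is based on \cite{Cav}. There all rewards are ergodically stable, and the rewards without a bounded MPE solution form a non-empty, closed, nowhere dense set. So density in Theorem~\ref{th:stable} cannot be improved to solvability for all rewards.

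\begin{example}[Random walks with resetting]\label{ex:walk}
Let $E=\bZ$, let $p$ be a probability on $\bZ$, and let
\[
\bP(x,y)=(1-d)\,p(y-x)+d\,\1_{\{y=0\}},\qquad d\in[0,1).
\]
If $p(0)<1$ and $\sum_kp(k)e^{t|k|}<\infty$ for some $t>0$, then \eqref{C1} fails. If $p(k)(1+|k|)^\alpha$ is bounded above and away from zero for some $\alpha>1$, then \eqref{C1} holds.
\end{example}
\begin{proof}
In the first case, assume by symmetry that $p(k_0)>0$ for some $k_0>0$. Take $t\in(0,1/k_0]$ with $\sum_kp(k)e^{t|k|}\le e$. Then $V(x):=t(nk_0-|x-nk_0|)^+$ lies in $\cV$. Starting from $nk_0$, a run of $n$ steps of size $k_0$ has probability at least $((1-d)p(k_0))^n$ and sets at least $tk_0n-1$ records.

In the second case, every $V\in\cV$ satisfies $|V(x)-V(y)|\le C\ln(2+|x-y|)$, with $C$ independent of $V$. If $d>0$, then also $V\ge V(0)-1+\ln d$, so only a bounded number of records occur from the first reset on. It thus suffices to count records along a walk with independent steps $\xi_i$ of law $p$. For an integer $s\ge1$ let $N(s):=\#\{i\le n:|\xi_i|>e^s\}$. Cut the path at these steps and at the multiples of $\lceil e^s\rceil$. Within each piece the positions differ by at most $e^{2s}$, so
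\[
R_n(V)\le C's\,(N(s)+ne^{-s}+1).
\]
If $R_n(V)\ge\epsilon n$ and $n$ is large, then $N(s)\ge\epsilon n/(2C's)$ for $\ln n\le s\le\sqrt n$. Hence $\sum_{i\le n}\ln^+|\xi_i|\ge\sum_sN(s)\ge cn\ln n$ for some $c>0$. The variable $\ln^+|\xi_1|$ has an exponential moment, so this event has probability at most $e^{-c'n\ln n}$ for some $c'>0$ and all large $n$.
\end{proof}

With power-law steps and $d>0$, this chain is irreducible and mixing, so Theorems~\ref{th:stable} and~\ref{th:control} apply, even though it can run to infinity along a single path with geometric probability. The last example explains why the record criterion is tied to transition rewards: for state rewards, existence of the value can be destroyed by an arbitrarily small change of the kernel.

\begin{example}[State rewards versus transition rewards]\label{ex:srw}
Let $E=\bZ$ and $\bP(x,x+1)=p=1-\bP(x,x-1)$, where $p\in(0,1)$. Then \eqref{C1} fails for every $p$. The limit \eqref{eq:value} exists for all initial laws and all state rewards if and only if $p=\frac12$.
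\end{example}
\begin{proof}
The first claim is a case of Example~\ref{ex:walk}. For $p=\frac12$ we use the argument behind the $\ell^p$-independence of spectral bounds, see \cite{Sturm,BHK}. Let $g\in\cS_M$ be a state reward with supersolution $v$. The symmetric matrix $A:=e^{g/2}\bP e^{g/2}$ satisfies $A(e^{-g/2}v)\le e^{-g/2}v$, so it is a contraction on $\ell^2(\bZ)$ by the Schur test. Since $Q_g^n=e^{g/2}A^ne^{-g/2}$, we get $Q_g^n1\le e^M\sqrt{2n+1}$. This gives \eqref{C2} for $\cG_1$.

Now let $p>\frac12$; the case $p<\frac12$ is symmetric. The function $v(x):=((1-p)/p)^{x/2}$ satisfies $\bP v=\rho_0v$, where $\rho_0=2\sqrt{p(1-p)}<1$. Fix $\rho\in(\rho_0,1)$. For small $c>0$, the function $\min\{v,1\}+c$ is a supersolution for $g:=-\1_{[0,n]}\ln\rho$. But $Q_g^n1(0)\ge\rho^{-n}\,\bP_0[x_i\ge0\text{ for all }i]$, and this probability is positive. So \eqref{C2} fails for $\cG_1$. In both cases Theorem~\ref{th:ubp} concludes the proof.
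\end{proof}

\end{document}
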